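\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\tr}{tr}

\title{Dimension-Free Domain Adaptation without Overlap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kernel methods for Domain Adaptation (DA) have guarantees that do not involve the dimension. These rest on a bounded density ratio, although in high dimension even a change of noise level makes the two domains nearly singular. In this paper, we show that Gaussian kernel regression needs no overlap. Let the source be any log-concave distribution, and let the target be any bounded distribution whose projections are sub-exponential at the scale of the source covariance. We prove that the target error is at most a universal power of the source error, times a dimension-free constant. For general bounded targets, adaptation is possible uniformly in the dimension if and only if linear functions transfer. For Gaussian sources and bounded sub-Gaussian targets, the dimension-free minimax risk with $n$ labels has order $n^{-1/2}$, as if there were no shift. One distributionally robust procedure attains all of these guarantees without knowing either distribution. We also show that instance weighting and kernel ridge regression fall short of them, and that they fail for every non-Gaussian radial kernel that is positive definite in all dimensions, constants aside.
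\end{abstract}

\section{Introduction}

A predictor is often fitted to one population and used on another. Domain adaptation (DA) asks when $n_s$ labeled points from a source distribution $\bP_s$ and $n_t$ unlabeled points from a target distribution $\bP_t$ suffice to predict well on unseen target data.

The standard answer goes through the density ratio $d\bP_t/d\bP_s$. \emph{Instance weighting} corrects the source sample by this ratio or an estimate of it \cite{huang,cortes}. If the ratio is bounded by $B$, kernel ridge regression on the source is already nearly optimal \cite{ma}.

Distributionally Robust Optimization (DRO) turns such corrections into certificates by minimizing the worst-case risk over an ambiguity set. Balls in the Maximum Mean Discrepancy (MMD) are attractive because their radius need not depend on the dimension $N$ \cite{staib}. Awad and Atia \cite{awad} center such a ball at a reweighted source sample. They give it a radius of order $\sqrt{B^2/n_s+1/n_t}$ and derive a target risk bound for the Gaussian kernel. However, the dimension returns through $B$, since overlap is a severe restriction in high dimension \cite{damour}. Consider
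\begin{equation}\label{eq:example}
\bP_s=\cN(0,I/N),\qquad \bP_t=\cN(0,2I/N).
\end{equation}
The target is the source with added input noise, the kind of perturbation tested in \cite{awad}. The density ratio is unbounded, and as $N$ grows the two distributions concentrate on disjoint shells.

Several lines of work go beyond bounded ratios. Conditions on the masses of small balls \cite{kpotufe,zam} lead to rates that deteriorate with $N$. Domination of the target covariance operator by that of the source \cite{ma,wang} needs a constant that grows with $N$ in \eqref{eq:example}. Linear minimax theory \cite{juditsky,lei,pathak} expresses the risk of a given problem as the value of an optimization problem, which remains to be bounded. The analysis of \cite{chen} linearizes the kernel when $n_s$ is proportional to $N$. The closest result is the transfer inequality of Kalavasis, Zadik and Zampetakis \cite{kzz}, which is based on \cite{carbery} and allows disjoint supports. It concerns polynomials of fixed degree. Its constant involves the density ratios of both domains with respect to a common log-concave measure, and is exponential in $N$ in \eqref{eq:example}. Related dimension-free estimates concern sublevel sets within one convex body \cite{nsv}, and polynomials under product measures \cite{glazer}.

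Here, we show that for the Gaussian kernel the density ratio can be replaced by a comparison of one-dimensional projections. The constants depend on the spread of the data relative to the bandwidth, but never on $N$, and the two domains may be mutually singular. Our contributions are the following.
\begin{enumerate}
\item For every log-concave source and every bounded target with comparable sub-exponential tails, we prove $\|f\|_{L_2(\bP_t)}\le C\|f\|_{L_2(\bP_s)}^{1/16}$ on the unit ball of the Gaussian kernel space (Theorem~\ref{thm:transfer}). Thus the sample complexity is polynomial in the inverse accuracy and free of $N$. Without the tail condition, adaptation is possible uniformly in $N$ exactly when linear functions transfer (Theorem~\ref{thm:main}).
\item We give a DRO procedure whose risk is $O(\sqrt{\chi/n_s+1/n_t})$ for every pair of distributions (Theorem~\ref{thm:risk}). The coefficient $\chi$ is at most $B$, and is at most $e^2$ in \eqref{eq:example}. For Gaussian sources this gives the optimal rate $n_s^{-1/2}$. Both rates extend to reweighted mixtures.
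\item We show that the assumptions on the source, the target and the kernel cannot be dropped, and that the two standard methods do not give the optimal guarantee (Theorems~\ref{thm:lower} and \ref{thm:methods}).
\end{enumerate}
The exponent for general log-concave sources is not claimed to be sharp. We obtain every risk exponent below $1/16$ and rule out those above $1/3$.

\section{Background}

\subsection{Notation}
We measure lengths in units of the bandwidth, so the kernel on $\R^N$ is $k(x,y)=e^{-|x-y|^2/2}$. Its Reproducing Kernel Hilbert Space (RKHS) is $\cH$, with feature map $\phi$ and unit ball $\cB$. The set $\cB$ is invariant under rigid motions, and its elements are continuous and bounded by $1$. We write $\|f\|_\bP$ for the $L_2(\bP)$ norm. The covariance operator $C_\bP=\E^\bP[\phi(x)\otimes\phi(x)]$ has trace one, and $\langle f,C_\bP f\rangle=\|f\|_\bP^2$. Operator and Hilbert--Schmidt norms are $\|\cdot\|$ and $\|\cdot\|_\HS$.

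The norm $\|\xi\|_{\psi_1}=\inf\{a>0:\E e^{|\xi|/a}\le2\}$ does not increase under conditional expectation or multiplication by an indicator. Primes denote independent copies. The constants $C,c>0$ may change from line to line and never depend on $N$.

For $f\in\cH$ we always write $F(x)=e^{|x|^2/2}f(x)$. This function lies in the RKHS of $e^{x\cdot y}$. It is therefore entire, $F(z)=\sum_\alpha a_\alpha z^\alpha$, with $\|f\|_\cH^2=\sum_\alpha\alpha!\,a_\alpha^2$. Let $f\in\cB$, let $Z$ be a bounded random vector in $\mathbb C^N$, and let $u$ be a real random variable with $\E u^2\le1$. Two applications of Cauchy--Schwarz give
\begin{equation}\label{eq:fock}
|\E[uF(Z)]|^2\le\sum_\alpha\frac{|\E[uZ^\alpha]|^2}{\alpha!}=\E\big[uu'e^{Z\cdot\bar Z'}\big]\le\big(\E e^{2\operatorname{Re}Z\cdot\bar Z'}\big)^{1/2}.
\end{equation}

\subsection{Domain Adaptation (DA)}
We observe independent points $x_1,\dots,x_{n_s}\sim\bP_s$ and $\tilde x_1,\dots,\tilde x_{n_t}\sim\bP_t$, and labels $y_i=g(x_i)+\xi_i$ with $g\in\cB$. Given the points, the $\xi_i$ are independent and centered, with variance at most $1$. Other bounds on the norm and the noise follow by scaling. As in \cite{awad}, the target risk is $R_t(h)=\|h-g\|_{\bP_t}^2$.

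\smallskip\noindent\textbf{Transfer modulus:} In the spirit of \cite{hanneke}, let
\[
\omega(\lambda)=\sup\{\|f\|_{\bP_t}^2: f\in\cB,\ \|f\|_{\bP_s}^2\le\lambda\}.
\]
With standard Gaussian noise, every estimator $h$ satisfies
\begin{equation}\label{eq:lecam}
\sup_{g\in\cB}\E R_t(h)\ge\omega(1/n_s)/15,
\end{equation}
even if it knows $\bP_s$ and $\bP_t$. Indeed, if $\|f\|_{\bP_s}^2\le1/n_s$, the data laws under $g=\pm f$ have Kullback--Leibler divergence at most $2$. Their common mass is then at least $e^{-2}/2$ \cite[Lemma 2.6]{tsybakov}, and $\|h-f\|_{\bP_t}^2+\|h+f\|_{\bP_t}^2\ge2\|f\|_{\bP_t}^2$.

\smallskip\noindent\textbf{Log-concave sources:} A distribution is log-concave if it has a density with concave logarithm. This property is preserved by marginals, convolutions and restriction to convex sets. A centered log-concave real variable of variance one has density at most $1$, and its $\psi_1$ norm is at most an absolute constant \cite{lovasz}.

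Let $\bP$ be log-concave with mean $m$ and covariance $\Sigma$, and let $X\sim\bQ$. We call $(\bP,\bQ)$ an \emph{$r$-bounded pair} if $\tr\Sigma\le r^2$ and $|X-m|\le r$. Such a pair is
\begin{itemize}
\item an \emph{$(r,\kappa)$-log-concave pair} if $\|\theta\cdot(X-m)\|_{\psi_1}\le\kappa|\Sigma^{1/2}\theta|$ for all $\theta$;
\item an \emph{$(r,\kappa)$-Gaussian pair} if $\bP$ is Gaussian and $\E e^{\theta\cdot(X-m)}\le2e^{\kappa^2|\Sigma^{1/2}\theta|^2/2}$ for all $\theta$.
\end{itemize}
The names refer to the source only. The target may be discrete or lie on a surface. Choosing the bandwidth on the scale of the distances between data points makes $r$ of order one.

A \emph{$B$-mixture} of pairs $(\bP_z,\bQ_z)$ is a pair
\begin{equation}\label{eq:mixture}
\bP_s=\int\bP_z\,d\pi(z),\qquad \bP_t=\int\bQ_z\,w(z)\,d\pi(z),
\end{equation}
where $\pi$ is any probability measure and $w\le B$ is a probability density with respect to $\pi$. Here the components are first reweighted and then changed in shape. The usual bounded-ratio model allows only the first step.

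\subsection{Distributionally Robust Optimization (DRO)}
Let $\hat\bP_t$ be the empirical distribution of the target points. The MMD of the kernel $k^2$ is $d(\bP,\bQ)=\|C_\bP-C_\bQ\|_\HS$, and it defines the ambiguity set $\Omega_\epsilon=\{\bQ:d(\bQ,\hat\bP_t)\le\epsilon\}$. For $\bQ\in\Omega_\epsilon$,
\begin{equation}\label{eq:mmd}
\|f\|_\bQ^2\le\|f\|_{\hat\bP_t}^2+\epsilon\|f\|_\cH^2 .
\end{equation}
A variance computation gives $\E\,d(\bP_t,\hat\bP_t)\le n_t^{-1/2}$. If $\epsilon=(1+\sqrt{2\log(1/\delta)})/\sqrt{n_t}$, then $\bP_t\in\Omega_\epsilon$ with probability at least $1-\delta$ \cite[Proposition A.1]{tolstikhin}.

\section{Domain Adaptation without Overlap}\label{sec:transfer}

In this section, we prove the population inequalities behind our guarantees. For a log-concave source, we carry the smallness of $f$ from the source to its mean, and from a neighborhood of the mean to the target.

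Both steps use analytic continuation. A block of $D$ coordinates can be moved by only an inverse power of $D$ before it leaves the region where $f$ is known to be small. On the other hand, independent vectors in that block are nearly orthogonal, so averages of $F$ stay bounded under complex dilations of size almost $D^{1/4}$. The first lemma balances these two effects in all blocks at once.

\begin{lemma}\label{lem:prop}
Let $a>0$, $K\ge1$ and $0<\gamma<1/(1+4a)$. Let $f\in\cB$ and $\E u^2\le1$. Let $V_1,\dots,V_L$ be random vectors in $\R^N$, possibly dependent on each other and on $u$, with
\begin{equation}\label{eq:blocks}
|V_b|\le Kb^2,\qquad\|\theta\cdot V_b\|_{\psi_1}\le K2^{-b/2}|\theta|\quad\text{for all }\theta .
\end{equation}
Put $\Psi(t)=\E[uF(\sum_bt_bV_b)]$. Suppose that $|\Psi|\le\varepsilon$ on $\prod_bI_b$, where $I_b\subset[0,1]$ is a closed interval of length at least $K^{-1}b^{-2}2^{-ab}$. Then $|\Psi(t^*)|\le C\varepsilon^\gamma$ for every $t^*\in\{0,1\}^L$, where $C=C(a,K,\gamma)$.
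\end{lemma}

\begin{proof}
Write $I_b=[c_b-\delta_b,c_b+\delta_b]$. Since $\delta_b\le|t^*_b-c_b|\le1$, we can choose a sign and $\mu_b\ge0$ so that
\[
t_b(z)=c_b\pm\delta_b\cosh(\mu_bz)
\]
satisfies $t_b(1-\gamma)=t_b^*$. Then $e^{\mu_b}\le(2/\delta_b)^{1/(1-\gamma)}$. For imaginary $z$ we have $t_b(z)\in I_b$. On the strip $0\le\operatorname{Re}z\le1$ we have $|t_b(z)|\le1+C\delta_b^{-\gamma/(1-\gamma)}$. As $a\gamma/(1-\gamma)<1/4$, there is $\beta\in(0,1/4)$ with $b^2|t_b(z)|\le C2^{\beta b}$ throughout the strip.

Fix $z$ in the strip and let $Z=\sum_bt_b(z)V_b$. Then
\[
2\operatorname{Re}Z\cdot\bar Z'\le\sum_{b,l}T_{bl},\qquad T_{bl}=2|t_b(z)t_l(z)|\,|V_b\cdot V_l'|.
\]
Let $j=\max(b,l)$. The first bound in \eqref{eq:blocks} gives $T_{bl}\le C2^{2\beta j}$. Conditioning on the vector with the smaller index and using both bounds gives $\|T_{bl}\|_{\psi_1}\le C2^{(2\beta-1/2)j}$. The latter bounds are summable over $(b,l)$. So there is $j_0=j_0(a,K,\gamma)$ such that the terms with $j>j_0$ have total $\psi_1$ norm at most $1$. The other terms add up to at most a constant. Hence $\E e^{2\operatorname{Re}Z\cdot\bar Z'}\le C$.

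By \eqref{eq:fock}, the entire function $z\mapsto\Psi(t(z))$ is bounded by $C$ on the strip. It is bounded by $\varepsilon$ on the imaginary axis. Hadamard's three-lines theorem at $z=1-\gamma$ gives $|\Psi(t^*)|\le\varepsilon^\gamma C^{1-\gamma}$.
\end{proof}

We now need to contract a log-concave vector at a different speed in each block. A diagonal map will not do, because moving the leading coordinates alone can take almost all of the mass out of the support. We instead average the Knothe map \cite{knothe}, which lets the later coordinates follow. The Jacobian estimate is a relative of displacement convexity \cite{mccann}. Let block $b$ consist of the coordinates $i\le N$ with $2^{b-1}\le i<2^b$, and let $L$ be the number of nonempty blocks.

\begin{lemma}\label{lem:path}
Let $\bP$ be centered and log-concave, with a density $p$ that is smooth and positive on a closed box and zero outside it. There are $X\sim\bP$ and a decomposition $X=\sum_{b=1}^LV_b$ with the following properties.
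\begin{enumerate}
\item[(i)] Each $V_b$ is a difference of two conditional expectations of $X$, and vanishes on the blocks before $b$.
\item[(ii)] Let $\epsilon_b=2^{-b-1}b^{-2}$ and $\tau_b\in[\epsilon_b/2,\epsilon_b]$. Then $X_\tau=\sum_b(1-\tau_b)V_b$ satisfies $\E|f(X_\tau)|\le e^2\|f\|_\bP$ for every measurable $f$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $U$ be uniform on $[0,1]^N$, and let $X=\Phi(U)$, where $\Phi$ is the Knothe map. That is, $\Phi_i(u)$ is the $u_i$-quantile of coordinate $i$ given that the earlier coordinates are $\Phi_1(u),\dots,\Phi_{i-1}(u)$. The map is smooth, $\Phi_i$ depends only on $u_1,\dots,u_i$, and $\partial_i\Phi_i>0$.

Let $Y_b$ be the conditional expectation of $X$ given the blocks of $U$ after $b$. Then $Y_0=X$, $Y_L=0$, and $Y_b$ vanishes on blocks $1,\dots,b$. Setting $V_b=Y_{b-1}-Y_b$ proves (i).

The $\tau_b$ are nonincreasing, so there is an independent index $\nu\in\{0,\dots,L\}$ with $\Pr(\nu\ge b)=\tau_b$. Form $\tilde U$ from $U$ by replacing its first $\nu$ blocks with those of an independent copy $U'$. Since $Y_l=\sum_{b>l}V_b$,
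\[
X_\tau=\sum_l\Pr(\nu=l)Y_l=\E[\Phi(\tilde U)\mid U].
\]
For a function $v$ on the cube, put $\cA_bv=\E[v(\tilde U)\mid U,\nu<b]$. As a function of $U$, the vector $X_\tau$ is smooth and triangular. For $i$ in block $b$, its $i$th diagonal derivative is $(1-\tau_b)\cA_b(\partial_i\Phi_i)>0$. It is therefore injective.

Let $\ell_b=\sum_{i\in\text{block }b}\log\partial_i\Phi_i$, which depends only on the first $b$ blocks. Block $b$ has at most $2^{b-1}$ coordinates and $\log(1-\tau_b)\ge-2\tau_b$. Jensen's inequality thus gives
\[
\log\det\nabla X_\tau\ge\sum_b\big(\cA_b\ell_b-2^b\tau_b\big).
\]
Also $\log p(\Phi)=-\sum_b\ell_b$, and $\ell_b(\tilde U)=\ell_b(U')$ when $\nu\ge b$. By concavity of $\log p$,
\[
\log p(X_\tau)\ge-\sum_b\big((1-\tau_b)\cA_b\ell_b+\tau_b\E\ell_b\big).
\]
Let $\rho=1/(p(X_\tau)\det\nabla X_\tau)$. Adding the two inequalities yields
\begin{equation}\label{eq:rho}
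\log\rho\le\sum_b\tau_b\big(2^b+\E\ell_b-\cA_b\ell_b\big).
\end{equation}

Let $p_b$ be the marginal density of the first $b$ blocks, which contain $N_b<2^b$ coordinates, and let $x_*$ maximize it. The value of $\log p_b$ at these blocks of $\Phi$ is $-(\ell_1+\dots+\ell_b)$. Hence
\[
D_b=\log p_b(x_*)+\ell_1+\dots+\ell_b\ge0 .
\]
Put $D_0=0$. Since $p_b$ is log-concave,
\[
\E e^{D_b/2}=\int\sqrt{p_b(x)p_b(x_*)}\,dx\le\int p_b\Big(\frac{x+x_*}2\Big)dx=2^{N_b}\le e^{2^b},
\]
and so $\E D_b\le2^{b+1}$. Now $\ell_b$ differs from $D_b-D_{b-1}$ by a constant, which gives $\E\ell_b-\ell_b\le2^{b+1}+D_{b-1}$. Given $\nu<b$, the vector $\tilde U$ is uniform, so Jensen's inequality gives $\E e^{\cA_bD_{b-1}/2}\le e^{2^{b-1}}$. We insert these bounds in \eqref{eq:rho} and use H\"older's inequality with the weights $2\tau_b$, whose sum is at most $1$:
\[
\E\rho\le\exp\Big(3\sum_b2^b\tau_b\Big)\prod_b\big(\E e^{\cA_bD_{b-1}/2}\big)^{2\tau_b}\le\exp\Big(4\sum_b2^b\tau_b\Big)\le e^4 .
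\]
Finally, a change of variables gives $\E[f(X_\tau)^2/\rho]\le\|f\|_\bP^2$, and (ii) follows from Cauchy--Schwarz.
\end{proof}

Together, the two lemmas bound $f$ near the mean. In high dimension this region typically contains no source points.

\begin{lemma}\label{lem:center}
Let $\bP$ be log-concave with mean $m$ and covariance $\Sigma$, where $\tr\Sigma\le r^2$, and let $0<\gamma<1/5$. Then
\[
|f(y)|\le C(r,\gamma)\|f\|_\bP^\gamma
\]
for all $f\in\cB$ and all $y$ with $|\Sigma^{-1/2}(y-m)|\le1/100$.
\end{lemma}

\begin{proof}
After a rigid motion, $m=0$ and $\Sigma$ is diagonal with nonincreasing entries, so $\Sigma_{ii}\le r^2/i$.

First, let $y=0$. We have $\E|X|^2\le r^2$, and $\E(\theta\cdot X)^2\le r^22^{1-b}|\theta|^2$ whenever $\theta$ vanishes on the blocks before $b$. Convolve $\bP$ with a narrow Gaussian, restrict it to a large box, and recenter. This approximates $\bP$ weakly and in second moments, and so approximates $\|f\|_\bP$. We may thus assume that Lemma~\ref{lem:path} applies and that the two moment bounds hold with $2r^2$ in place of $r^2$.

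By Lemma~\ref{lem:path}(i) and the $\psi_1$ bound for log-concave variables, $\|\theta\cdot V_b\|_{\psi_1}\le Cr2^{-b/2}|\theta|$ for all $\theta$, and $\E|V_b|\le4r$. Let $K$ be a large absolute multiple of $1+r$. By Markov's inequality, the event
\[
E=\{|X|\le K\text{ and }|V_b|\le Kb^2\text{ for all }b\}
\]
has probability at least $1/2$. The vectors $1_EV_b$ satisfy \eqref{eq:blocks}. Define $\Psi$ with these vectors and $u=1_E$. On $E$ we have $|X_\tau|\le|X|+\sum_b\tau_b|V_b|\le2K$. Lemma~\ref{lem:path}(ii) therefore gives
\[
|\Psi(t)|\le e^{2K^2+2}\|f\|_\bP\qquad\text{for }t\in\prod_b[1-\epsilon_b,1-\epsilon_b/2].
\]
Since $\Psi(0)=\Pr(E)f(0)$, Lemma~\ref{lem:prop} with $a=1$ proves the claim at the mean.

Next, let $\zeta=\Sigma^{-1/2}X$, where $X$ has the original law $\bP$. For $|\theta|\le1$, let $\bP_\theta$ have density proportional to $1+\tanh(\theta\cdot\zeta)$ with respect to $\bP$. This factor is log-concave and at most $2$. By Chebyshev's inequality its mean is at least $\frac34(1-\tanh2)$. So $\bP_\theta$ is log-concave, $\bP_\theta\le C\bP$, and its covariance has trace at most $Cr^2$. By the first part, the claim holds at the mean of every $\bP_\theta$.

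The map $v(\theta)=\E^{\bP_\theta}\zeta$ is continuous. For $|\theta|=1$, the variable $\theta\cdot\zeta$ is centered and has density at most $1$ under $\bP$. Hence $\Pr(|\theta\cdot\zeta|\ge1/4)\ge1/2$, and
\[
\theta\cdot v(\theta)\ge\tfrac12\E[(\theta\cdot\zeta)\tanh(\theta\cdot\zeta)]\ge\tfrac1{16}\tanh\tfrac14>\tfrac1{100}.
\]
The field $v(\theta)-\Sigma^{-1/2}y$ thus points outward on the unit sphere. By Brouwer's theorem it has a zero in the ball, so $y$ is the mean of some $\bP_\theta$.
\end{proof}

We can now prove the transfer inequality.

\begin{theorem}\label{thm:transfer}
Let $0<\gamma<1/15$. Every $(r,\kappa)$-log-concave pair $(\bP,\bQ)$, in every dimension, satisfies
\[
\|f\|_\bQ\le C(r,\kappa,\gamma)\,\|f\|_\bP^{\gamma}\qquad\text{for all }f\in\cB .
\]
\end{theorem}

\begin{proof}
Take $m=0$ and write $\gamma=\gamma_1\gamma_2$ with $\gamma_1<1/5$ and $\gamma_2<1/3$. Let $X\sim\bQ$. Let $V_b$ be its projection on the eigenvectors of $\Sigma$ with eigenvalues in $(r^22^{-b},r^22^{1-b}]$. Then $X=\sum_bV_b$ is a finite sum, and
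\[
|V_b|\le r,\qquad\|\theta\cdot V_b\|_{\psi_1}\le\sqrt2\,\kappa r2^{-b/2}|\theta|,\qquad|\Sigma^{-1/2}V_b|\le2^{b/2}.
\]
If $0\le t_b\le b^{-2}2^{-b/2}/200$ for all $b$, then $y=\sum_bt_bV_b$ satisfies $|\Sigma^{-1/2}y|\le1/100$ and $|y|\le r$. For such $t$ and any $u$ with $\E u^2\le1$, Lemma~\ref{lem:center} gives $|\Psi(t)|\le Ce^{r^2/2}\|f\|_\bP^{\gamma_1}$. Lemma~\ref{lem:prop}, with $a=1/2$ and $t^*=(1,\dots,1)$, then gives $|\E[uF(X)]|\le C\|f\|_\bP^{\gamma_1\gamma_2}$. Take the supremum over $u$ and use $|f|\le|F|$.
\end{proof}

If we drop the tail condition, the only remaining obstruction is linear. Define
\[
\omega_{\rm lin}(s)=\sup\{\E^{\bP_t}(\theta\cdot(x-m))^2:|\theta|\le1,\ \theta^T\Sigma\theta\le s\},
\]
where $m$ and $\Sigma$ are those of $\bP_s$. This depends only on the first two moments of the two domains.

\begin{theorem}\label{thm:linear}
For every $r$-bounded pair $(\bP_s,\bP_t)$ and all $\lambda,s>0$,
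\[
e^{-r^2}\omega_{\rm lin}(\lambda)\le\omega(\lambda)\le2e^{r^2}\omega_{\rm lin}(s)+C(r,s)\lambda^{1/16}.
\]
\end{theorem}

\begin{proof}
Take $m=0$. The lower bound follows from $F(x)=\theta\cdot x$.

For the upper bound, split $X\sim\bP_t$ as $Y+Z$, where $Y$ is the projection on the eigenvectors of $\Sigma$ with eigenvalues above $s$. Then $\|\E ZZ^T\|\le\omega_{\rm lin}(s)$. Also $|\theta\cdot Y|\le rs^{-1/2}|\Sigma^{1/2}\theta|$, so Theorem~\ref{thm:transfer} applies to the law of $Y$. It gives $\E F(Y)^2\le C(r,s)\lambda^{1/16}$ if $f\in\cB$ and $\|f\|_{\bP_s}^2\le\lambda$.

Expanding in monomials, write $e^{Y\cdot Y'}\int_0^1e^{vZ\cdot Z'}dv=\sum_jq_j(X)q_j(X')$, where $\sum_jq_j(X)^2\le e^{r^2}$. For $\E u^2\le1$, the argument of \eqref{eq:fock} gives
\[
|\E[u(F(X)-F(Y))]|^2\le\E\big[uu'e^{Y\cdot Y'}(e^{Z\cdot Z'}-1)\big]=\sum_j|\E[uq_j(X)Z]|^2\le e^{r^2}\|\E ZZ^T\|.
\]
Hence $\E(F(X)-F(Y))^2\le e^{r^2}\omega_{\rm lin}(s)$, and the claim follows.
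\end{proof}

For Gaussian sources we need a finer quantity. Let $(\psi_i)$ be an orthonormal eigenbasis of $C_\bP$, with eigenvalues $\lambda_i$. With the convention $0/0=0$, define
\begin{equation}\label{eq:chi}
\chi(\bQ\|\bP)=\sum_{i,j}\frac{(\E^\bQ[\psi_i\psi_j])^2}{\sqrt{\lambda_i\lambda_j}}=\sup_{\lambda>0}\tr\big[(C_\bQ(C_\bP+\lambda)^{-1/2})^2\big].
\end{equation}
Its logarithm is the sandwiched R\'enyi divergence of order two \cite{muller} between $C_\bQ$ and $C_\bP$. Quantum divergences between kernel covariance operators were studied by Bach \cite{bach}.

\begin{theorem}\label{thm:gauss}
Let $\bP=\cN(0,\Sigma)$ and $M=(4I+\Sigma^{-1})^{1/2}-2I$. For every $\bQ$, with $X\sim\bQ$,
\begin{equation}\label{eq:gauss}
\chi(\bQ\|\bP)\le\det(I+4\Sigma)^{1/2}\;\E\exp\big(2X^TMX'-2|X-X'|^2\big).
\end{equation}
In particular, every $(r,\kappa)$-Gaussian pair has $\chi\le2e^{2(1+\kappa^2)r^2}$.
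\end{theorem}

\begin{proof}
We use the classical eigenexpansion of the Gaussian kernel \cite[Section 4.3.1]{rasmussen}. In one dimension, write the variance as $s=q/(1-q)^2$ with $0<q<1$, and put $\alpha^2=(1-q^2)/q$. Let $H_j$ be the orthonormal Hermite polynomials of $\cN(0,1)$. The functions
\[
e_j(x)=(\alpha^2s)^{1/4}e^{-(1-q)x^2/2}H_j(\alpha x)
\]
are orthonormal in $L_2(\bP)$. Mehler's formula states that
\[
\sum_jv^jH_j(x)H_j(y)=(1-v^2)^{-1/2}\exp\frac{2vxy-v^2(x^2+y^2)}{2(1-v^2)},\qquad|v|<1 .
\]
With $v=q$ it gives $k(x,y)=\sum_j\lambda_je_j(x)e_j(y)$, where $\lambda_j=(1-q)q^j$. Thus $\psi_j=\sqrt{\lambda_j}e_j$. With $v=\sqrt q$ it gives
\[
\sum_j\sqrt{\lambda_j}\,e_j(x)e_j(y)=(1+4s)^{1/4}\exp\big(\sqrt{4+1/s}\,xy-x^2-y^2\big).
\]
Taking products over the eigendirections of $\Sigma$, we obtain in any dimension
\begin{equation}\label{eq:half}
k_{1/2}(x,y):=\sum_j\frac{\psi_j(x)\psi_j(y)}{\sqrt{\lambda_j}}=\det(I+4\Sigma)^{1/4}e^{x^TMy-|x-y|^2}.
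\end{equation}
If $\bQ$ has bounded support, dominated convergence in \eqref{eq:chi} gives $\chi=\E\,k_{1/2}(X,X')^2$. For general $\bQ$, restrict to growing balls and use Fatou's lemma. This proves \eqref{eq:gauss}.

For a Gaussian pair, translate so that $m=0$. We have $\det(I+4\Sigma)^{1/2}\le e^{2r^2}$ and $\|\Sigma^{1/2}M\|\le1$. Integrating over $X'$ first gives $\E e^{2X^TMX'}\le2\E e^{2\kappa^2|X|^2}\le2e^{2\kappa^2r^2}$.
\end{proof}

The bound \eqref{eq:gauss} also covers unbounded targets. For centered Gaussians with diagonal covariances $(s_i)$ and $(t_i)$, a Gaussian integral gives
\[
\chi\le\prod_i\Big(1-\frac{4(t_i-s_i)^2}{s_i(1+4s_i)}\Big)^{-1/2}
\]
whenever all the brackets are positive. In \eqref{eq:example} this is $(1+4/N)^{N/2}\le e^2$.

Finally, both kinds of bound pass to mixtures.

\begin{lemma}\label{lem:mix}
Consider the mixture \eqref{eq:mixture}.
\begin{enumerate}
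\item[(i)] If $0<\gamma\le1$ and $\|f\|_{\bQ_z}\le C\|f\|_{\bP_z}^\gamma$ for all $z$ and $f\in\cB$, then $\omega(\lambda)\le C^2(B\lambda)^\gamma$.
\item[(ii)] $\chi(\bP_t\|\bP_s)\le\int w(z)^2\chi(\bQ_z\|\bP_z)\,d\pi(z)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), Jensen's inequality gives $\|f\|_{\bP_t}^2\le C^2(\int\|f\|_{\bP_z}^2w\,d\pi)^\gamma\le C^2(B\|f\|_{\bP_s}^2)^\gamma$.

For (ii), let $H$ be self-adjoint of finite rank, and put $\Theta_H(A)=\tr(A^{1/2}HA^{1/2}H)$. Cauchy--Schwarz in the basis $(\psi_i)$ shows that $\chi(\bQ\|\bP)$ is the least constant with $(\tr C_\bQ H)^2\le\chi\,\Theta_H(C_\bP)$ for all such $H$. The Wigner--Yanase--Lieb theorem \cite{lieb} states that $\Theta_H$ is concave on positive trace-class operators. Writing $\chi_z=\chi(\bQ_z\|\bP_z)$, we get
\[
(\tr C_{\bP_t}H)^2\le\Big(\int w\sqrt{\chi_z\Theta_H(C_{\bP_z})}\,d\pi\Big)^2\le\Big(\int w^2\chi_z\,d\pi\Big)\Theta_H(C_{\bP_s}).\qedhere
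\]
\end{proof}

Taking $\bP_z=\bQ_z=\delta_z$ shows that $\chi\le\E^{\bP_s}w^2\le B$ whenever the density ratio $w$ is bounded by $B$.

\section{Proposed Formulation and Solution}\label{sec:method}

In this section, we describe a procedure that uses only the two samples and the normalization of $g$ and the noise. Instance weighting assigns one nonnegative weight to each source point. We instead assign a signed weight to each pair of a target point and a source point.

Let $S_sf=(f(x_i))_i$ and $S_tf=(f(\tilde x_j))_j$. A matrix $W\in\R^{n_t\times n_s}$ produces the pseudo-labels $Wy$. The ambiguity about the labels consists of all $g\in\cB$ and all admissible noise laws. Given the points, the worst case of $\E|Wy-S_tg|^2/n_t$ over this set is exactly
\[
J(W)=\frac1{n_t}\Big(\|S_t-WS_s\|^2+\|W\|_\HS^2\Big).
\]
We solve
\begin{equation}\label{eq:method}
\hat W=\arg\min_WJ(W),\qquad\hat h\in\arg\min_{h\in\cB}|S_th-\hat Wy| .
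\end{equation}
The first step is a linear minimax estimate of the kind used in \cite{juditsky,lei,pathak}. The second makes the fit stable over the ambiguity set $\Omega_\epsilon$ of target marginals.

Both steps are finite-dimensional convex programs. If $\mathbf K$ is the Gram matrix of the pooled points, source points first, then $\|S_t-WS_s\|=\|[\,-W\ \ I\,]\mathbf K^{1/2}\|$. So the first step is a semidefinite program. The second is a norm-constrained least squares problem, and we take its unique solution in the span of the $\phi(\tilde x_j)$.

\section{Generalization Bounds}

In this section, we show that the value $J(\hat W)$ certifies the target risk for every pair of distributions. We then bound this value by the quantities of Section~\ref{sec:transfer}.

\begin{theorem}\label{thm:risk}
Let $\bP_s,\bP_t$ be arbitrary and let $\chi=\chi(\bP_t\|\bP_s)$. For $0<\delta<1$, with probability at least $1-\delta$,
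\[
R_t(\hat h)\le\frac{2J(\hat W)}\delta+\frac{4(1+\sqrt{2\log(2/\delta)})}{\sqrt{n_t}} .
\]
Moreover, $\E R_t(\hat h)\le\E J(\hat W)+4/\sqrt{n_t}$, and for every $\lambda>0$,
\begin{equation}\label{eq:J}
\E J(\hat W)\le\min\Big\{2\omega(\lambda)+\frac1{n_s\lambda}+\frac2{\sqrt{n_t}},\ \ 3\sqrt{\frac\chi{n_s}+\frac1{n_t}}\Big\}.
\end{equation}
\end{theorem}

\begin{proof}
The vector $S_t\hat h$ is the projection of $\hat Wy$ on the compact convex set $S_t\cB$, which contains $S_tg$. Since $\|\hat h-g\|_\cH\le2$, \eqref{eq:mmd} gives
\[
\sup_{\bQ\in\Omega_\epsilon}\|\hat h-g\|_\bQ^2\le|\hat Wy-S_tg|^2/n_t+4\epsilon .
\]
Given the points, the first term has mean at most $J(\hat W)$. Taking $\epsilon=d(\bP_t,\hat\bP_t)$ and using Markov's inequality proves the first two claims.

For \eqref{eq:J}, condition on the target points. Put $S=S_t/\sqrt{n_t}$, so that $\|S\|_\HS=1$. Let $\iota:\cH\to L_2(\bP_s)$ be the inclusion, so that $\iota^*\iota=C_{\bP_s}$. Any bounded operator $\Lambda:L_2(\bP_s)\to\R^{n_t}$ has the form $\Lambda v=\E^{\bP_s}[\beta v]$ with $\E^{\bP_s}|\beta|^2=\|\Lambda\|_\HS^2$. Let $W$ have columns $\sqrt{n_t}\,\beta(x_i)/n_s$. Then $WS_s/\sqrt{n_t}$ is the average of the independent operators $\beta(x_i)\otimes\phi(x_i)$. It has mean $\Lambda\iota$ and Hilbert--Schmidt variance at most $\|\Lambda\|_\HS^2/n_s$. Also $\E\|W\|_\HS^2/n_t=\|\Lambda\|_\HS^2/n_s$. Hence
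\begin{equation}\label{eq:reduce}
\E[J(\hat W)\mid\tilde x_1,\dots,\tilde x_{n_t}]\le2\|S-\Lambda\iota\|^2+3\|\Lambda\|_\HS^2/n_s .
\end{equation}

For the first bound, take $\Lambda=S(C_{\bP_s}+\lambda)^{-1}\iota^*$. Then $\|\Lambda\|_\HS^2\le1/(4\lambda)$ and $S-\Lambda\iota=\lambda S(C_{\bP_s}+\lambda)^{-1}$. The operator $\lambda(C_{\bP_s}+\lambda)^{-1}$ maps $\cB$ into $\{f\in\cB:\|f\|_{\bP_s}^2\le\lambda\}$. Thus $\|S-\Lambda\iota\|^2\le\omega(\lambda)+d(\bP_t,\hat\bP_t)$, and the bound follows.

For the second bound, put
\[
T=(C_{\bP_s}+1/n_s)^{1/2},\qquad G=ST^{-1}S^*,\qquad\eta=\|G\|_\HS/\sqrt{n_s}.
\]
We work in the range of $S$, where $G$ is invertible, and set $H=\eta G^{-1}$. The operator
\[
A=\int_0^\infty e^{-vH}HSe^{-vT}\,dv
\]
solves $HA+AT=HS$. Therefore $S=A+DT$, where $D=GA/\eta$.

The operator $O=G^{-1/2}ST^{-1/2}$ satisfies $OO^*=I$ and $HS=\sqrt\eta\,H^{1/2}OT^{1/2}$. For a unit vector $e$ we have $\int_0^\infty|H^{1/2}e^{-vH}e|^2dv=1/2$, and the same holds for $T$. Cauchy--Schwarz in $v$ thus gives $\|A\|\le\sqrt\eta/2$. It follows that $\|D\|_\HS\le\sqrt{n_s\eta}/2$.

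Now take $\Lambda=DT^{-1}\iota^*$. As $\|T^{-1}\iota^*\|\le1$, we have $\|\Lambda\|_\HS^2\le n_s\eta/4$. As $S-\Lambda\iota=A+DT^{-1}/n_s$ and $\|T^{-1}\|\le\sqrt{n_s}$, we have $\|S-\Lambda\iota\|\le\sqrt\eta$. So \eqref{eq:reduce} is at most $3\eta$.

It remains to average over the target points. The entries of $n_tG$ are $\langle\phi(\tilde x_j),T^{-1}\phi(\tilde x_l)\rangle$. Off the diagonal their mean square is $\tr[(C_{\bP_t}T^{-1})^2]\le\chi$. On the diagonal their square is at most $n_s$. Hence $\E\eta^2\le\chi/n_s+1/n_t$.
\end{proof}

The second bound in \eqref{eq:J} has the form of the radius in \cite{awad}, with $\chi$ in place of $B^2$. We now state our main result.

\begin{theorem}\label{thm:main}
The estimator \eqref{eq:method} has the following properties, for all dimensions $N$ and all $g\in\cB$.
\begin{enumerate}
\item[(i)] For every $B$-mixture of $(r,\kappa)$-log-concave pairs and every $0<\alpha<1/16$,
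\[
\E R_t(\hat h)\le C(r,\kappa,\alpha)\Big(\frac B{n_s}\Big)^{\alpha}+\frac6{\sqrt{n_t}} .
\]
\item[(ii)] For every $B$-mixture of $(r,\kappa)$-Gaussian pairs,
\[
\E R_t(\hat h)\le5e^{(1+\kappa^2)r^2}\sqrt{\frac B{n_s}}+\frac7{\sqrt{n_t}} .
\]
\item[(iii)] Let $\mathcal S$ be any family of $r$-bounded pairs, of any dimensions. If
\begin{equation}\label{eq:iff}
\lim_{s\to0}\ \sup_{\mathcal S}\ \omega_{\rm lin}(s)=0,
\end{equation}
then $\E R_t(\hat h)\to0$ uniformly over $\mathcal S$ and $g$ as $n_s,n_t\to\infty$. If \eqref{eq:iff} fails, then under Gaussian noise no estimator has this property, even one that knows both distributions.
\end{enumerate}
\end{theorem}

\begin{proof}
For (i), put $\gamma=\alpha/(1-\alpha)<1/15$. Theorem~\ref{thm:transfer} and Lemma~\ref{lem:mix} give $\omega(\lambda)\le C(B\lambda)^\gamma$. Use Theorem~\ref{thm:risk} with $\lambda=(B^\gamma n_s)^{-1/(1+\gamma)}$.

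For (ii), Theorem~\ref{thm:gauss} and Lemma~\ref{lem:mix} give $\chi\le2Be^{2(1+\kappa^2)r^2}$. Use Theorem~\ref{thm:risk} again.

For (iii), Theorem~\ref{thm:linear} shows that \eqref{eq:iff} holds if and only if $\sup_{\mathcal S}\omega(\lambda)\to0$ as $\lambda\to0$. Apply Theorem~\ref{thm:risk} in one direction and \eqref{eq:lecam} in the other.
\end{proof}

In particular, second moments suffice for consistency. Suppose that $\bP_s$ is log-concave, $\tr\Sigma\le r^2$, and $\E^{\bP_t}(x-m)(x-m)^T\preceq\kappa^2\Sigma$. Moving to $m$ the target mass at distance more than $r_1\ge r$ from it changes $\omega$ by at most $\kappa^2r^2/r_1^2$. The resulting pair is $r_1$-bounded, with $\omega_{\rm lin}(s)\le\kappa^2s$. So $\hat h$ is consistent uniformly over all such pairs, including unbounded ones.

\section{Lower Bounds}

In this section, we examine the rates and the assumptions of Theorem~\ref{thm:main}. The noise is standard Gaussian. The minimax risk of a pair is $\inf_h\sup_{g\in\cB}\E R_t(h)$, where $h$ may know both distributions. We use the unit-norm function
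\[
f_N(x)=\frac{(1-|x|^2)e^{-|x|^2/2}}{\sqrt{2N+1}},\qquad f_N(0)^2=\frac1{2N+1}.
\]

\begin{theorem}\label{thm:lower}
For every $n_s$, each of the following holds in a suitable dimension.
\begin{enumerate}
\item[(i)] Some $(1,1)$-Gaussian pair has minimax risk at least $cn_s^{-1/2}$. So does the pair $\bP_s=\bP_t=\cN(0,I/N)$.
\item[(ii)] Some $(1,1)$-log-concave pair has minimax risk at least $cn_s^{-1/3}$. If log-concavity is dropped, the minimax risk can be at least $c$.
\item[(iii)] For every integer $j\ge1$, some $1$-bounded pair with a Gaussian source, equal means and equal covariances has minimax risk at least $c_jn_s^{-1/j}$.
\item[(iv)] Replace $k$ by $\int e^{-t|x-y|^2}d\mu(t)$, where $\mu$ is a probability measure on $[0,\infty)$ that is not a point mass. Then some $(1,1)$-Gaussian pair has minimax risk at least $c(\mu)>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Take $\bP_s=\cN(0,I/N)$ and $\bP_t=\delta_0$. Since $\E(1-|x|^2)^2=2/N$, we have $\|f_N\|_{\bP_s}^2\le N^{-2}$. Apply \eqref{eq:lecam} with $N=\lceil\sqrt{n_s}\rceil$. For $\bP_t=\bP_s$, use the functions $N^{-1/2}e^{-|x|^2/2}\sum_i\pm x_i\in\cB$. Their $N$ summands are orthogonal in $L_2(\bP_s)$, with squared norms in $[cN^{-2},N^{-2}]$. Assouad's lemma \cite[Theorem 2.12]{tsybakov} gives the bound $c/N$.

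(ii) Let $\bP_s$ be uniform on the unit ball and $\bP_t=\delta_0$. Then $\E(1-|x|^2)^2=8/((N+2)(N+4))$, so $\|f_N\|_{\bP_s}^2\le4N^{-3}$. Apply \eqref{eq:lecam} with $N=\lceil(4n_s)^{1/3}\rceil$. If instead $\bP_s$ is uniform on the unit circle, then $\|f_2\|_{\bP_s}=0$.

(iii) Let $\bP_s=\cN(0,I/N)$, and let $\bP_t$ be uniform on the $2N$ signed coordinate vectors. For $F=x_1^j/\sqrt{j!}$ we have $\|f\|_{\bP_s}^2\le(2/N)^j$ and $\|f\|_{\bP_t}^2=1/(eNj!)$. Apply \eqref{eq:lecam} with $N=\lceil2n_s^{1/j}\rceil$.

(iv) The functions $1$ and $e^{-t}$ are linearly independent in $L_2(\mu)$. Choose a unit vector $a\in L_2(\mu)$ with $\int ae^{-t}d\mu=0$ and $\int a\,d\mu>0$. In every dimension, $f(x)=\int a(t)e^{-t|x|^2}d\mu(t)$ lies in the unit ball of the new RKHS. It is a fixed bounded continuous function of $|x|^2$ that vanishes on the unit sphere. For the pair in (i), $\|f\|_{\bP_s}\to0$ as $N\to\infty$, while $f(0)$ is a positive constant. The proof of \eqref{eq:lecam} applies unchanged.
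\end{proof}

By Schoenberg's theorem \cite{schoenberg}, every normalized continuous radial kernel that is positive definite in all dimensions is a mixture of the form in (iv). Apart from the constant kernel, the Gaussian kernels are thus the only ones in this class for which Theorem~\ref{thm:main} can hold.

The last result explains why Section~\ref{sec:method} departs from the two standard methods.

\begin{theorem}\label{thm:methods}
For all large $n_s$, each of the following holds for some pair with $\chi\le e^2$.
\begin{enumerate}
\item[(i)] With probability at least $1-1/n_s$, every nonnegative reweighting of the source sample is at MMD distance at least $c/\sqrt{\log n_s}$ from $\bP_t$, for the kernel $k$. Any MMD ball around such a reweighting that contains $\bP_t$ has at least this radius.
\item[(ii)] For some $g\in\cB$, kernel ridge regression on the source sample has $\E R_t\ge cn_s^{-1/3}$ for every ridge parameter.
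\end{enumerate}
\end{theorem}

\begin{proof}
Let $\bP_s=\cN(0,I/N)$. By Theorem~\ref{thm:gauss}, $\chi(\delta_0\|\bP_s)\le e^2$.

(i) Take $\bP_t=\delta_0$ and $N=\lceil32\log n_s\rceil$. The chi-square tail bound gives $\Pr(|x_i|^2\le1/2)\le e^{-N/16}$. With the stated probability, $(1-2|x|^2)e^{-|x|^2/2}$ is therefore negative at all source points. This function equals $1$ at the origin and has norm $\sqrt{8N+1}$.

(ii) Take $\bP_t=(\bP_s+\delta_0)/2$, so that $\chi\le e^2$ by Lemma~\ref{lem:mix}. Take $N=\lceil n_s^{1/3}\rceil$ and $g=f_N$. Let $\hat C$ be the empirical source covariance operator, and let $\Gamma=C_{\bP_s}+N^{-2}$. The independent positive operators $\Gamma^{-1/2}(\phi(x_i)\otimes\phi(x_i))\Gamma^{-1/2}$ have trace at most $N^2$, and their mean has norm at most $1$. By the operator Bernstein inequality \cite{minsker},
\[
0.99\,\Gamma\preceq\hat C+N^{-2}\preceq1.01\,\Gamma
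\]
with probability at least $1-CN^2e^{-cn_s/N^2}\to1$. Fix such a design. With ridge parameter $\lambda$, the conditional mean of the estimator is $\bar h=(\hat C+\lambda)^{-1}\hat Cg$.

We have $\langle g,\hat Cg\rangle\le3N^{-2}$. Hence $\|\bar h\|_\cH^2\le\min\{1,N^{-2}/\lambda\}$ and $\|\bar h\|_{\bP_s}^2\le5N^{-2}$. By \eqref{eq:half} and Cauchy--Schwarz,
\[
\bar h(0)^2\le k_{1/2}(0,0)\langle\bar h,C_{\bP_s}^{1/2}\bar h\rangle\le e\|\bar h\|_\cH\|\bar h\|_{\bP_s}\le\frac{C}{N\sqrt{N^2\lambda}} .
\]
So there is an absolute $K$ such that $\lambda\ge KN^{-2}$ implies $|\bar h(0)|\le g(0)/2$. The squared bias is then at least $c/N$.

Suppose instead that $\lambda<KN^{-2}$. By the proof of Theorem~\ref{thm:gauss}, $C_{\bP_s}$ has the eigenvalue $(1-q)^Nq^2\sim e^{-1}N^{-2}$ with multiplicity $N(N+1)/2$. By the min--max principle, $\hat C$ has at least as many eigenvalues $\hat\lambda_l\in[N^{-2}/4,N^{-2}]$. Their unit eigenvectors $v_l$ satisfy $\|v_l\|_{\bP_s}^2\ge N^{-2}/5$. The variance is thus at least
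\[
\frac1{2n_s}\sum_l\frac{\hat\lambda_l\|v_l\|_{\bP_s}^2}{(\hat\lambda_l+\lambda)^2}\ge\frac{cN^2}{n_s}.
\]
Both bounds have order $n_s^{-1/3}$.
\end{proof}

\section{Conclusion and Future Work}

Density ratios reintroduce the dimension into guarantees that are meant to avoid it. We showed that, for Gaussian kernel regression from a log-concave source, no density ratio is needed. Second moments decide whether adaptation is possible uniformly in the dimension, and sub-exponential tails give a polynomial rate. With a Gaussian source and sub-Gaussian tails, the loss of overlap costs only a constant factor in the dimension-free minimax risk. One pair of convex programs attains these guarantees and certifies its own target risk.

The main open question is the best exponent in Theorem~\ref{thm:main}(i), which lies between $1/16$ and $1/3$. We did not optimize the dependence of the constants on $r$ and $\kappa$, which grows rapidly and matters for narrow bandwidths. Our results also assume that the regression function lies in $\cH$. Theorem~\ref{thm:lower}(iv) shows that some assumption of this kind is needed, and it would be useful to know how much misspecification can be tolerated.

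\end{document}
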